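\documentclass[aps,pra,reprint,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{On the query complexity of certifying weakly miscalibrated circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Testing whether an $n$-qubit unitary channel equals its target or is $\eps$-far from it in diamond distance takes $\Theta(d/\eps^2)$ queries without quantum memory and $\Theta(\sqrt d/\eps)$ queries with memory and inverse access, where $d=2^n$.
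We ask how far these bounds can be lowered when the black box is a known circuit whose only errors are small unknown over-rotations.
If only the sum of their magnitudes is bounded, then in the worst case they cannot be lowered at all.
For fixed $\eps\le1/2$ and $\gamma>0$, we construct a circuit of size $n^{O(\log n)}$ for which both lower bounds hold, although this sum is at most $1+\gamma$ times the least value that can produce distance $\eps$.
The construction combines Reed--Muller codes with a composite pulse, so that the errors cancel on all but two dimensions.
The answer changes if the circuit is Clifford, or if each of its $m$ fault locations has a known tolerance.
For total angle $L$, the dimension is then replaced by $(m/\kappa)^{\Theta(\kappa)}$ in the worst case, where $\kappa$ is the largest integer with $\kappa\eps^{1/\kappa}\le L$ and $m/\kappa$ exceeds an absolute constant.
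On explicit ranges of $L$, we determine both complexities up to factors independent of $m$ and $\eps$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit that serves as a subroutine must work on whichever state it receives.
The guarantee that expresses this is closeness in diamond distance, and it is expensive to obtain.
Fidelities averaged over inputs are easy to measure, but they bound the diamond distance only up to a factor that grows with the dimension, and they are especially poor guides for coherent errors~\cite{sanders,kueng}.

Jeon and Oh~\cite{jeon} determined the cost of \textit{unitary channel certification}, in which all errors are coherent.
In dimension $d$ and at distance $\eps$, it is $\Theta(d/\eps^2)$ queries for algorithms without quantum memory and $\Theta(\sqrt d/\eps)$ for general algorithms with inverse access.
They motivate the task by gate miscalibration and cross-talk.
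Their hard instance, however, shifts the phase of one Haar-random vector, and they remark that local noise is not expected to produce such a channel.
They go on to show that random unitary errors are detected with $O(1/\eps^2)$ queries.

This leaves the motivating case unresolved.
An experimenter knows the circuit and knows that its gates are nearly right.
To first order, the error of a circuit with $m$ miscalibrated gates lies in a known space of dimension $O(m)$, which suggests that $m$ should take the place of $d$.
The suggestion seems safest when the gate errors together are barely large enough to reach distance $\eps$, since the first-order term then dominates.

In this work, we show that the suggestion can fail even there.
We construct a circuit, of quasi-polynomial size for fixed $\eps$, in which over-rotations of a single qubit with almost the least possible total angle are as hard to detect as an arbitrary unitary error.
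We then identify two assumptions, either of which rules this out: that the circuit is Clifford, or that the total angle is divided among the gates in known tolerances.
Under either one, the worst-case cost is a power of $m$.
Up to a constant factor, the exponent is the highest order of perturbation theory at which the errors can still reach $\eps$.

Section~\ref{sec:setup} defines the error model, and Sec.~\ref{sec:works} places our results among earlier ones.
Section~\ref{sec:budget} treats a bound on the total error, and Sec.~\ref{sec:tol} treats gate-wise tolerances and Clifford circuits.
Section~\ref{sec:discussion} lists what remains open.
Complete proofs are in the appendices.

\section{Problem setup}
\label{sec:setup}

Let $d=2^n$, $\mathcal E_U(\rho)=U\rho U^\dagger$, and $R(\theta)=e^{-i\theta Z/2}$.
An $n$-qubit \textit{circuit with $m$ fault locations} is a family
\begin{align}
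U_{\bt}=V_mR_m(\theta_m)V_{m-1}\cdots V_1R_1(\theta_1)V_0 .
\end{align}
The $V_j$ are known unitaries, $R_j$ applies $R$ to a known qubit, and $\bt\in\mathbb R^m$ is unknown but the same in every query.
The target is $V=U_{\boldsymbol 0}$.
The \textit{size} is $m$ plus the number of one- and two-qubit gates in the $V_j$.
The circuit is \textit{Clifford} if every $V_j$ is.
A small coherent error on a two-qubit gate is, up to a phase, a product of 15 Pauli rotations by comparably small angles.
The model therefore covers such errors at the cost of constant factors in $m$ and in the angles.

Given $N$ queries to the circuit as a whole, an algorithm must decide
\begin{align}
H_0:\mathcal E_{U_{\bt}}=\mathcal E_V\quad\text{vs.}\quad H_1:D(\mathcal E_{U_{\bt}},\mathcal E_V)\ge\eps
\end{align}
with success probability at least $2/3$.
With $W=V^\dagger U_{\bt}$, the diamond distance is
\begin{align}
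\label{eq:diamond}
D(\mathcal E_{U_{\bt}},\mathcal E_V)=2\max_{\ket\psi}\sqrt{1-|\bra\psi W\otimes I\ket\psi|^2}.
\end{align}
Throughout, $0<\eps\le1/2$ and $s=2\sin^{-1}(\eps/2)$, so that $\eps\le s\le1.02\eps$.

We consider two promises, each with a total angle $L$.
\begin{itemize}
\item \textit{Error budget}: $\sum_j|\theta_j|\le L$.
\item \textit{Gate-wise tolerances}: $|\theta_j|\le\eta_j$ for known numbers $\eta_j>0$ with $\sum_j\eta_j\le L$.
\end{itemize}
The second promise implies the first.
Location $j$ turns any state by a Fubini--Study angle of at most $|\theta_j|/2$, so Eq.~\eqref{eq:diamond} gives $D\le2\sin(L/2)$ for $L\le\pi$.
Hence $H_1$ can occur only if $L\ge s$, which we assume.

We use the two classes of algorithms of Ref.~\cite{jeon}.
An \textit{incoherent} algorithm measures after every query and keeps only classical information.
A \textit{coherent} algorithm may keep any quantum state.
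Both may be adaptive, use ancillas of any size, and query $\mathcal E_{U_{\bt}^\dagger}$ in place of $\mathcal E_{U_{\bt}}$.
Only queries are counted.

\section{Background and Contributions}
\label{sec:works}

For an arbitrary channel and a unitary target, lower bounds of $\Omega(d/\eps^2)$ and $\Omega(\sqrt d/\eps)$ were shown in Refs.~\cite{fawzi} and~\cite{rosenthal}, respectively.
Reference~\cite{jeon} established the two tight bounds for unitary channels.
Chen, Wang, and Zhang~\cite{chen} have since settled the problem for general channels under incoherent, coherent forward-only, and source-code access.
Bao and Wang~\cite{bao} showed that $O(\sqrt d/\eps)$ queries with inverses even suffice to estimate the distance between two unitaries.
None of these lower bounds restricts the error to be weak and local in a circuit known to the tester.
Such a restriction could matter greatly: a promise of depolarizing noise removes the dimension altogether~\cite{ghosh}.

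The closest work on faulty gates is by Linden and de Wolf~\cite{linden}.
They showed that a fidelity test detects one faulty gate, and that two large faults can conspire to evade that test.
The inputs affected in their example are fixed by the circuit, so a tester who knows the circuit can try them directly.
Our first contribution is an example that defeats every tester and uses almost the smallest possible total error.
It recovers both lower bounds of Ref.~\cite{jeon} under a far stronger promise.

Expansions in the error angles underlie scalable methods for characterizing Clifford circuits~\cite{miller}, and their truncation is a standard tool in Hamiltonian simulation~\cite{berry}.
Our second contribution is to show when such a truncation yields a certificate in diamond distance, and to prove matching lower bounds on its cost.

Several ingredients are borrowed.
Comparing codewords position by position is the idea of fingerprinting~\cite{buhrman}.
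Restriction to random lines comes from the local correction of Reed--Muller codes~\cite{beaver,yekhanin}, and our pulse sequence comes from quantum signal processing~\cite{low,haah}.
The probe states are optimal designs in the sense of Kiefer and Wolfowitz~\cite{kiefer}, and our treatment of the truncation error follows the use of such designs in the bandit literature~\cite{lattimore,camilleri}.
The Clifford example joins a commutator, as in Barrington's construction~\cite{barrington}, to a chain of fermionic rotations~\cite{terhal}.
The step that we believe to be new is the cancellation of a fingerprint's residual overlap at a vanishing cost in total angle.

\section{Query complexity under an error budget}
\label{sec:budget}

\subsection{Lower bound}

Our main result is that a budget barely above $s$ gives no saving in the worst case.

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $0<\gamma\le1$.
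There is an $n$-qubit circuit of size $(n/\gamma\eps)^{O(\log n)}$, with all fault locations on one qubit, whose certification under the error budget $L=(1+\gamma)s$ requires $\Omega(d/\eps^2)$ queries for incoherent algorithms and $\Omega(\sqrt d/\eps)$ queries for coherent algorithms.
The implied constants are absolute.
\end{theorem}

\noindent
The query bounds are optimal, because they are attained without any promise~\cite{jeon,chen}.
The budget is optimal up to the factor $1+\gamma$.
For fixed $\eps$ and $\gamma$, the cost is at least $\exp(2^{\Omega(\sqrt{\log m})})$, which exceeds every quasi-polynomial in the number of fault locations.

The circuit acts on an address $x\in\{0,1\}^{n-1}$ and one flag qubit, and its target is the identity.
For each address $y$ we choose angles $\bt(y)$ that rotate the flag by $s$ when $x=y$ and leave it almost unchanged otherwise.
The following lemma turns such a family into query bounds.

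\begin{lemma}
\label{lem:hard}
Let $\{U_y\}$ be a finite family of unitaries such that $\E_y(U_y-I)^\dagger(U_y-I)\preceq\Delta^2I$ for uniform $y$.
An algorithm that accepts $\mathcal E_I$ and rejects every $\mathcal E_{U_y}$, each with probability at least $2/3$, has $N\ge1/(3\Delta)$.
If it is incoherent, then $N\ge1/(216\Delta^2)$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Encode $x$ as a polynomial $f_x$ of degree at most $v=\lceil\log_2n\rceil$ on $\F_q^v$.
Let $z$ be the fraction of points at which $f_x$ and $f_y$ agree.
Spreading an angle $s$ over the points rotates the flag by $sz$.
This is correct for $x=y$, where $z=1$.
For $x\ne y$ it leaves a residual of up to $sv/q$, which is easy to detect.
Cancelling the residual by another linear function of the angles is impossible when $m\ll d$, because the resulting matrix in $(x,y)$ has rank at most $m$.

We instead produce a second rotation, by an angle proportional to
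\begin{align}
u=z(1-z).
\end{align}
Two points of a random line are independent, so $u$ is an average over lines.
On each line, $f_x$ and $f_y$ agree either everywhere or in at most $v$ points.
In both cases that line contributes $O(v/q)$.
The second rotation therefore costs only $O(v/q)$ of the budget.

Now consider the smaller root of the quadratic,
\begin{align}
\label{eq:g}
g(u)=\tfrac12\left(1-\sqrt{1-4u}\right).
\end{align}
It equals $z$ when $x\ne y$ and vanishes when $x=y$.
Thus $z-g(u)$ is exactly the indicator of $x=y$.
Since $g$ is analytic near zero, a composite pulse with polynomially many copies of the second rotation produces the angle $-sg(u)$ with exponentially small error.
For polynomially large $q$, all these copies together cost at most $\gamma s$.
Appendix~\ref{app:main} gives the details.
\end{proof}

\subsection{Upper bound}

All our upper bounds use one test, with a probe state $\rho$ adapted to the circuit.

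\medskip
\noindent\textbf{Algorithm 1.}
Prepare a purification $\ket\rho$ of $\rho$.
Apply the black box and then $V^\dagger$, and measure whether the state is still $\ket\rho$.
Repeat $N$ times, and decide $H_1$ if any repetition finds a change.
\medskip

\noindent
One repetition finds a change with probability
\begin{align}
p=1-|\tr(\rho W)|^2,
\end{align}
which is zero under $H_0$.
Suppose that $p\ge\eps^2/(16B)$ for every allowed $\bt$ satisfying $H_1$.
Then $O(B/\eps^2)$ nonadaptive incoherent queries suffice.
Amplitude amplification~\cite{brassard} reduces this to $O(\sqrt B/\eps)$ coherent queries.
In this situation we say that the circuit is \textit{certifiable with effective dimension $B$}.

\begin{theorem}
\label{thm:budget}
Under an error budget $L$, every circuit with $m$ fault locations is certifiable with effective dimension $(m+1)^k$, where
\begin{align*}
k=\left\lceil\max\{e(mL^2)^{1/3},\ \log_2(12/\eps)\}\right\rceil .
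\end{align*}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:upper}.
For fixed $\eps$ and $L$, the cost is thus at most $\exp(O(m^{1/3}\log m))$.
In particular, a circuit with the hardness of Theorem~\ref{thm:main} then needs $\Omega(n^3/\log^3n)$ fault locations.

\section{Query complexity under gate-wise tolerances}
\label{sec:tol}

In Theorem~\ref{thm:main}, each $y$ spends the budget on its own small subset of the locations.
Tolerances forbid this, and perturbation theory then gives the right answer.
Write $B_k=\sum_{j=0}^k\binom mj$.

\begin{theorem}
\label{thm:upper}
Let $k\ge1$ be an integer and $L\le\frac14(k+1)\eps^{1/(k+1)}$.
Every circuit with $m$ fault locations and gate-wise tolerances of total $L$ is certifiable with effective dimension $B_k$.
For Clifford circuits, the same holds under the error budget $L$, with $\rho=I/d$.
\end{theorem}

\begin{proof}[Proof sketch]
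There are $B_k$ terms of order at most $k$ in $W$, and the remaining terms have total weight at most $\eps/8$.
A probe designed for the low orders alone may magnify this remainder by $\sqrt{B_k}$, which is the loss in Theorem~\ref{thm:budget}.
Tolerances bound each high-order term in advance, so the design can include these terms with suitable weights and avoid the loss.
For Clifford circuits, orthogonality of the Pauli operators has the same effect.
See Appendix~\ref{app:upper}.
\end{proof}

Conversely, once the total angle reaches a constant multiple of $k\eps^{1/k}$, order $k$ can no longer be ignored.
Define
\begin{align}
L_k=4k\sin^{-1}\!\left[(\sin(s/4))^{1/k}\right].
\end{align}
Then $L_1=s$ and $L_k\le2\pi k\eps^{1/k}$.

\begin{theorem}
\label{thm:clifford}
Let $k\ge1$ and $b\ge0$ be integers, $m=4k2^b$, and $L\ge L_k$.
There is a Clifford circuit on $kb+\lceil k/2\rceil$ qubits with $m$ fault locations whose certification under the tolerances $\eta_j=L/m$ requires $\Omega((m/4k)^k/\eps^2)$ incoherent queries and $\Omega((m/4k)^{k/2}/\eps)$ coherent queries.
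The implied constants are absolute.
\end{theorem}

\begin{proof}[Proof sketch]
Split the address into $k$ blocks of $b$ bits.
Errors whose signs form a Hadamard codeword add up on one value of a block and cancel on all others.
Each block controls one link in a chain of rotations, and a commutator is nontrivial only if every link is active.
See Appendix~\ref{app:clifford}.
\end{proof}

To compare the two bounds, let $N_{\rm inc}$ and $N_{\rm coh}$ be the largest incoherent and coherent complexities over all circuits, on any number of qubits, with at most $m$ fault locations and tolerances of total $L$.
Put
\begin{align}
\kappa=\max\{k\in\mathbb N:\ k\eps^{1/k}\le L\}.
\end{align}

\begin{corollary}
\label{cor:tight}
(a) If $m\ge4k$ and $L_k\le L\le\frac14(k+1)\eps^{1/(k+1)}$, then
\begin{align*}
N_{\rm inc}=\Theta(m^k/\eps^2),\qquad N_{\rm coh}=\Theta(m^{k/2}/\eps),
\end{align*}
with constants depending only on $k$.

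(b) If $m/\kappa$ exceeds an absolute constant, then $\eps^2N_{\rm inc}$ and $\eps N_{\rm coh}$ are both $(m/\kappa)^{\Theta(\kappa)}$.

Both statements also hold for the class of Clifford circuits, under either promise.
\end{corollary}

\noindent
For each $k$, the range in (a) is nonempty once $\eps$ is small enough.
For $k=1$ it is $s\le L\le\sqrt\eps/2$, which contains the budget of Theorem~\ref{thm:main} whenever $\eps\le1/20$.
At the same total angle, the incoherent cost is therefore linear in $m$ under one promise and larger than any quasi-polynomial under the other.

The two theorems also locate the onset of exponential hardness for circuits of polynomial size with tolerances.
Fix $\eps$ and $c>0$, and take $b=\lceil c\log_2n\rceil$ and $k=\lfloor n/(b+1)\rfloor$ in Theorem~\ref{thm:clifford}.
This gives a polynomial-size Clifford circuit on at most $n$ qubits, with tolerances $O(n^{-c})$ of total $O(n/\log n)$, that requires $d^{1-o(1)}$ incoherent queries.
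If instead $L=o(n/\log n)$, Theorem~\ref{thm:upper} certifies every polynomial-size circuit with $d^{o(1)}$ queries.

\section{Discussion}
\label{sec:discussion}

We have shown that weak, local errors in a known circuit can be as hard to detect as arbitrary unitary errors.
Efficient certification at small total angle is restored by Clifford structure, or by knowing how the total is allotted among the gates.
These are worst-case statements.
Both the circuits and their miscalibrations are chosen adversarially, so there is no conflict with the average-case theorem of Ref.~\cite{jeon}.
The lower bounds also rely on the black-box setting, in which gates cannot be tested separately.

We have not determined the dependence on $m$ under an error budget.
For fixed $\eps$ and fixed $L>s$, it lies between $\exp(2^{\Omega(\sqrt{\log m})})$ and $\exp(O(m^{1/3}\log m))$.
In particular, we do not know whether Theorem~\ref{thm:main} holds for a circuit of polynomial size.
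Our construction uses the properties that make Reed--Muller codes locally correctable, so this question may be related to the open problem of finding short locally correctable codes~\cite{yekhanin}.
It would also be useful to know when the probe of Theorem~\ref{thm:upper} can be prepared efficiently for a non-Clifford circuit.

\clearpage
\onecolumngrid
\appendix

\noindent\textbf{\LARGE Appendices}

\section*{Contents}
\begin{itemize}
\item[A.] Lower bound under an error budget \hfill\pageref{app:main}
\item[B.] Upper bounds \hfill\pageref{app:upper}
\item[C.] Lower bound under gate-wise tolerances \hfill\pageref{app:clifford}
\item[D.] Proof of technical lemmas \hfill\pageref{app:lemmas}
\end{itemize}

We write $\|\cdot\|$ for the operator norm and $[\,\cdot\,]$ for the indicator of a condition.
Two consequences of Eq.~\eqref{eq:diamond} are used below.
\begin{itemize}
\item[(D1)] If $e^{is/2}$ and $e^{-is/2}$ are both eigenvalues of $W$, then $D\ge2\sin(s/2)=\eps$. Take for $\ket\psi$ an equal superposition of two corresponding eigenvectors.
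\item[(D2)] $D\le2\|W-\lambda I\|$ for every $\lambda\in\mathbb C$. Indeed, the square root in Eq.~\eqref{eq:diamond} is the distance from $(W\otimes I)\ket\psi$ to the line spanned by $\ket\psi$.
\end{itemize}

\section{Lower bound under an error budget}
\label{app:main}

The construction needs a composite pulse for the function $g$ of Eq.~\eqref{eq:g}.

\begin{lemma}
\label{lem:pulse}
For every integer $r\ge1$ there are $K\le2r^2$ and $A_1,\dots,A_K\in SU(2)$ such that $F(\alpha)=\prod_{j=1}^KA_jR(\alpha)A_j^\dagger$ satisfies
\begin{align*}
\|F(8u)-R(-s\,g(u))\|\le5\cdot2^{-r/2}\qquad\text{for all }0\le u\le1/16 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix a code, build two kinds of blocks from it, and assemble them.
We then bound the total angle, the number of queries, and the size.

\textit{Parameters and code.}
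Put
\begin{align}
v=\lceil\log_2n\rceil,\qquad \xi=\frac{s}{\sqrt{2d}},\qquad r=2\lceil\log_2(5/\xi)\rceil,
\end{align}
and let $q$ be the least power of two with
\begin{align}
\label{eq:q}
q\ge1+\frac{16r^2v}{\gamma s}.
\end{align}
Then $v/q\le1/16$, and the error in Lemma~\ref{lem:pulse} is at most $\xi$.

Choose $n-1$ distinct multilinear monomials $M_1,\dots,M_{n-1}$ in $v$ variables.
For $x\in\{0,1\}^{n-1}$, let $f_x=\sum_ix_iM_i$, regarded as a polynomial over $\F_q$.
For two addresses $x$ and $y$, define
\begin{align}
z=\Pr_{a\in\F_q^v}\big(f_x(a)=f_y(a)\big),\qquad u=z(1-z).
\end{align}
If $x=y$, then $z=1$ and $u=0$.
If $x\ne y$, then $f_x-f_y$ is a nonzero polynomial of total degree at most $v$.
By the Schwartz--Zippel lemma it vanishes on at most a fraction $v/q$ of the points.
Hence
\begin{align}
\label{eq:root}
0\le u\le z\le1/16\quad\text{and}\quad g(u)=z\qquad(x\ne y).
\end{align}

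\textit{A gadget.}
For a Boolean function $c$ of the address, let $T_c$ be the known unitary that applies $X$ to the flag exactly when $c(x)=0$.
The gadget for $c$ is $R(\theta')\,T_c\,R(\theta)\,T_c$, with two fault locations on the flag.
We \textit{activate it with angle $\phi\ge0$} by setting $\theta=\theta'=\phi/2$.
This uses $\phi$ of the budget.
Since $XR(\theta)X=R(-\theta)$, the activated gadget acts on the flag as $R(c(x)\phi)$.
A gadget that is not activated has both angles zero and is the identity.
The gadgets in the circuit will not depend on $y$; only the choice of which to activate will.

\textit{The point block.}
This block has one gadget for each $(a,\beta)\in\F_q^v\times\F_q$, with $c(x)=[f_x(a)=\beta]$.
Given $y$, activate those with $\beta=f_y(a)$, each with angle $s/q^v$.
The block uses a total angle $s$ and acts on address $x$ as $R(sz)$.

\textit{The line block.}
For $a,a'\in\F_q^v$ and a polynomial $h\in\F_q[t]$ of degree at most $v$, let
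\begin{align}
j=j(x;a,a',h)=\#\{t\in\F_q:\ f_x(a+ta')=h(t)\}.
\end{align}
We allow $a'=0$.
Both sides of the equation are polynomials in $t$ of degree at most $v$, so either $j=q$ or $j\le v$.
In both cases $j(q-j)$ is an integer between $0$ and $vq$, and therefore
\begin{align}
\label{eq:layers}
j(q-j)=\sum_{i=1}^{vq}\big[\,j(q-j)\ge i\,\big].
\end{align}
The line block has one gadget for each tuple $(a,a',h,i)$ with $1\le i\le vq$, with $c(x)=[\,j(q-j)\ge i\,]$.
Given $y$, activate those for which $h$ is the polynomial $f_y(a+ta')$, each with angle
\begin{align}
\phi_0=\frac{8}{q^{2v}\,q(q-1)}.
\end{align}
There are $q^{2v}\cdot vq$ activated gadgets, so the block uses a total angle
\begin{align}
\label{eq:linecost}
\frac{8v}{q-1}.
\end{align}
For the activated $h$, the number $j(q-j)$ counts the ordered pairs $t\ne t'$ such that $f_x$ and $f_y$ agree at $a+ta'$ and disagree at $a+t'a'$.
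For fixed $t\ne t'$, the map $(a,a')\mapsto(a+ta',a+t'a')$ is a bijection of $(\F_q^v)^2$.
Thus
\begin{align}
\sum_{a,a'}j(q-j)=q(q-1)\,q^{2v}\,z(1-z).
\end{align}
By Eq.~\eqref{eq:layers}, the line block acts on address $x$ as exactly $R(8u)$.

\textit{The circuit.}
Apply one point block.
Then apply the sequence $F$ of Lemma~\ref{lem:pulse} to the flag, with the $A_j$ as known gates and a separate copy of the line block in place of each $R(\alpha)$.
When all angles vanish, the circuit is the identity, so $V=I$.
Let $\bt(y)$ be the angles specified above.
By Eqs.~\eqref{eq:q} and~\eqref{eq:linecost},
\begin{align}
\sum_j|\theta_j(y)|\le s+2r^2\cdot\frac{8v}{q-1}\le(1+\gamma)s .
\end{align}

The unitary $U_y=U_{\bt(y)}$ is block diagonal in the address, and its block at $x$ is $F(8u)R(sz)$.
For $x=y$ this block is exactly $R(s)$, because $F(0)=I$.
By (D1), $U_y$ satisfies $H_1$.
For $x\ne y$, Eq.~\eqref{eq:root} and Lemma~\ref{lem:pulse} show that the block is within $\xi$ of the identity.

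\textit{Query bounds.}
There are $d/2$ addresses, and $\|R(s)-I\|\le s/2$.
Averaging over $y$ within each block gives
\begin{align}
\E_y(U_y-I)^\dagger(U_y-I)\preceq\left(\frac2d\cdot\frac{s^2}4+\xi^2\right)I=\frac{s^2}{d}\,I .
\end{align}
Lemma~\ref{lem:hard} yields $N\ge d/(216s^2)$ for incoherent algorithms and $N\ge\sqrt d/(3s)$ for coherent ones.

\textit{Size.}
The circuit has $q^{v+1}+Kvq^{3v+2}$ gadgets.
Because $q$ is a power of two, the map $x\mapsto f_x$ is $\F_2$-linear.
Each function $c$ depends on $x$ only through one value of $f_x$, or through the $v+1$ coefficients of $f_x(a+ta')$.
It is therefore a function of at most $(v+1)\log_2q$ parities of $x$, which we may take to be linearly independent.
A circuit of $O(n^2)$ CNOT gates writes these parities in place on address qubits.
We obtain $T_c$ by applying this circuit, then at most $q^{v+1}$ multiply controlled NOT gates on the flag, and then the inverse circuit.
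Each multiply controlled NOT takes $O(n^2)$ one- and two-qubit gates without ancillas~\cite{barenco}.
Finally, $r=O(n+\log(1/\eps))$, so $K$ and $q$ are polynomial in $n/\gamma\eps$.
The total size is $(n/\gamma\eps)^{O(\log n)}$.
\end{proof}

\section{Upper bounds}
\label{app:upper}

Let $Z_j$ be the Pauli operator at location $j$, and set $Q_j=(V_{j-1}\cdots V_0)^\dagger Z_j(V_{j-1}\cdots V_0)$.
Then
\begin{align}
W=e^{-i\theta_mQ_m/2}\cdots e^{-i\theta_1Q_1/2}=\sum_{S\subseteq\{1,\dots,m\}}c_SQ_S,\qquad
c_S=\prod_{j\in S}\Big(-i\sin\frac{\theta_j}2\Big)\prod_{j\notin S}\cos\frac{\theta_j}2 .
\end{align}
Here $Q_S$ is the ordered product of the $Q_j$ with $j\in S$, a unitary that does not depend on $\bt$.
The coefficients satisfy $\sum_S|c_S|^2=1$ and $|c_S|\le\prod_{j\in S}(|\theta_j|/2)$.
For nonnegative $t_j$ with $\sum_jt_j\le L$ and a positive integer $\ell\ge L/2$,
\begin{align}
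\label{eq:tail}
\sum_{|S|\ge\ell}\ \prod_{j\in S}\frac{t_j}2\ \le\ \sum_{i\ge\ell}\frac{(L/2)^i}{i!}\ \le\ \Big(\frac{L}{2\ell}\Big)^{\ell}\sum_{i\ge\ell}\frac{\ell^i}{i!}\ \le\ \Big(\frac{eL}{2\ell}\Big)^{\ell}.
\end{align}

For a state $\rho$, write $\|Y\|_\rho^2=\tr(\rho Y^\dagger Y)$, and set
\begin{align}
E=W-\tr(\rho W)I=\sum_Sa_SQ_S,
\end{align}
where $a_\emptyset=c_\emptyset-\tr(\rho W)$ and $a_S=c_S$ otherwise.
Then
\begin{align}
\label{eq:E}
\|E\|_\rho^2=p,\qquad\sum_S|a_S|^2\le4,\qquad\|E\|\ge\eps/2\ \text{ under }H_1,
\end{align}
the last by (D2).
It remains to choose $\rho$ so that $\|E\|_\rho$ controls $\|E\|$.
We use a weighted form of the Kiefer--Wolfowitz theorem.

\begin{lemma}
\label{lem:design}
For any finite family of unitaries $\{Q_S\}$ and weights $\mu_S>0$, there is a state $\rho$ such that every linear combination $Y=\sum_Sa_SQ_S$ satisfies
\begin{align*}
\|Y\|^2\le\Big(\sum_S\frac1{1+\mu_S}\Big)\Big(\|Y\|_\rho^2+\sum_S\mu_S|a_S|^2\Big).
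\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $B=B_k\le(m+1)^k$ and $\tau=\eps/(12\sqrt B)$.
Split $E=E_{\rm lo}+E_{\rm hi}$ into the terms with $|S|\le k$ and those with $|S|>k$.
We claim that $\|E_{\rm hi}\|\le\tau$.
If $k\ge m$, then $E_{\rm hi}=0$.
Otherwise $k^3\ge e^3mL^2\ge e^3kL^2$, so $k\ge L/2$.
Using Eq.~\eqref{eq:tail} with $\ell=k$ and $B\le(em/k)^k$,
\begin{align}
\sqrt B\,\|E_{\rm hi}\|\le\Big(\frac{e^3mL^2}{4k^3}\Big)^{k/2}\le2^{-k}\le\frac\eps{12},
\end{align}
as claimed.

Apply Lemma~\ref{lem:design} to the sets with $|S|\le k$, with $\mu_S=\tau^2/4$.
The resulting $\rho$ does not depend on $\bt$.
By Eq.~\eqref{eq:E},
\begin{align}
\|E_{\rm lo}\|\le\sqrt B\,(\|E_{\rm lo}\|_\rho+\tau)\le\sqrt B\,(\sqrt p+2\tau).
\end{align}
Under $H_1$ we obtain $\eps/2\le\sqrt{Bp}+3\sqrt B\,\tau=\sqrt{Bp}+\eps/4$.
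Hence $p\ge\eps^2/(16B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=B_k$ and $\tau=\eps/8$.
With $\ell=k+1\ge2$, the hypothesis on $L$ makes the right-hand side of Eq.~\eqref{eq:tail} at most $(e/8)^2\eps\le\tau$.

Under gate-wise tolerances, put $w_S=\prod_{j\in S}(\eta_j/2)$.
Then $|a_S|\le w_S$ for $|S|>k$, and $\sum_{|S|>k}w_S\le\tau$.
Apply Lemma~\ref{lem:design} to all sets $S$, with the known weights
\begin{align}
\mu_S=\frac{\tau^2}{4B}\quad(|S|\le k),\qquad\mu_S=\frac{\tau}{Bw_S}\quad(|S|>k).
\end{align}
They satisfy
\begin{align}
\sum_S\frac1{1+\mu_S}\le B+\frac B\tau\sum_{|S|>k}w_S\le2B,\qquad
\sum_S\mu_S|a_S|^2\le\frac{\tau^2}B+\frac\tau B\sum_{|S|>k}w_S\le\frac{2\tau^2}B .
\end{align}
Under $H_1$ this gives $\eps^2/4\le\|E\|^2\le2Bp+\eps^2/16$, so $p\ge\eps^2/(16B)$.

Now let the circuit be Clifford, assume only the budget, and take $\rho=I/d$.
Each $Q_S$ is a Pauli operator up to a phase.
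Expand $W=\sum_P\hat W_PP$ in the Pauli basis, so that $E=\sum_{P\ne I}\hat W_PP$ and $p=\sum_{P\ne I}|\hat W_P|^2$.
At most $B$ Pauli operators are proportional to some $Q_S$ with $|S|\le k$.
By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{Bp}$ to $\|E\|$.
The others contribute at most $\sum_{|S|>k}|c_S|\le\tau$.
Under $H_1$ we get $\eps/2\le\sqrt{Bp}+\eps/8$, and again $p\ge\eps^2/(16B)$.
\end{proof}

\section{Lower bound under gate-wise tolerances}
\label{app:clifford}

\begin{proof}[Proof of Theorem~\ref{thm:clifford}]
The address is $x=(x_1,\dots,x_k)\in(\F_2^b)^k$.
A further register of $\lceil k/2\rceil$ qubits carries $k+1$ pairwise anticommuting Hermitian Pauli operators $\Gamma_0,\dots,\Gamma_k$.
These exist because $w$ qubits carry $2w+1$ such operators.
For $1\le j\le k$, let $P_j=i\Gamma_j\Gamma_{j-1}$ and $G_j(\phi)=e^{-i\phi P_j/2}$.
The unitary $G_j(\phi)$ commutes with $\Gamma_l$ for $l\notin\{j-1,j\}$, and
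\begin{align}
\label{eq:givens}
G_j(\phi)\,\Gamma_{j-1}\,G_j(\phi)^\dagger=\cos\phi\ \Gamma_{j-1}+\sin\phi\ \Gamma_j .
\end{align}

For $a\in\F_2^b$, let $Z_{(j)}^a$ be the Pauli operator that multiplies $\ket x$ by $(-1)^{a\cdot x_j}$.
A \textit{link of type $j$} is the product of the $2^b$ commuting rotations $\exp(-i\theta_aZ_{(j)}^a\otimes P_j/2)$.
Each rotation is one fault location conjugated by a Clifford circuit of size linear in the number of qubits.

Let $\alpha=L_k/(4k)\in(0,\pi/2)$, so that $\sin^k\alpha=\sin(s/4)$.
Given an address $y$, choose
\begin{align}
\theta_a=\pm\alpha\,2^{-b}(-1)^{a\cdot y_j},
\end{align}
with one sign for the whole link.
Since $2^{-b}\sum_a(-1)^{a\cdot(x_j+y_j)}=[x_j=y_j]$, the link acts on address $x$ as $G_j(\pm\phi_j)$, where $\phi_j=\alpha\,[x_j=y_j]$.
Thus $k$ links implement $G=G_k(\phi_k)\cdots G_1(\phi_1)$.
Another $k$ links, in the opposite order and with the opposite sign, implement $G^\dagger$.

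Our circuit is
\begin{align}
U_y=-(G\,\Gamma_0\,G^\dagger\,\Gamma_k)^2,
\end{align}
with separate links for the four occurrences of $G$ and $G^\dagger$, and with $\Gamma_0$ and $\Gamma_k$ as known gates.
It is Clifford and has $4k2^b=m$ fault locations.
Every angle has magnitude $\alpha2^{-b}=L_k/m\le L/m$.
When all angles vanish, the circuit is $-(\Gamma_0\Gamma_k)^2=I$.

Applying Eq.~\eqref{eq:givens} for $j=1,\dots,k$ in turn gives, on address $x$,
\begin{align}
G\,\Gamma_0\,G^\dagger=\sin\beta\ \Gamma_k+\cos\beta\ \Lambda,\qquad\sin\beta=\prod_{j=1}^k\sin\phi_j .
\end{align}
Here $0\le\beta<\pi/2$, and $\Lambda$ is a real combination of $\Gamma_0,\dots,\Gamma_{k-1}$ with $\Lambda^2=I$.
The operator $J=\Lambda\Gamma_k$ satisfies $J^2=-I$ and anticommutes with $\Gamma_k$, so it has both eigenvalues $\pm i$.
The block of $U_y$ at $x$ is
\begin{align}
-(\sin\beta\,I+\cos\beta\,J)^2=e^{-2\beta J}.
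\end{align}
If $x\ne y$, then $\beta=0$ and the block is the identity.
If $x=y$, then $\beta=s/4$ and the block has eigenvalues $e^{\pm is/2}$.
By (D1), every $U_y$ satisfies $H_1$.
Lemma~\ref{lem:hard} applies with $\Delta^2=2^{-kb}s^2/4$, and $2^{kb}=(m/4k)^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $m\ge4k$ and $L\ge L_k$, use Theorem~\ref{thm:clifford} with $b=\lfloor\log_2(m/4k)\rfloor$.
It gives
\begin{align}
\label{eq:low}
\eps^2N_{\rm inc}=\Omega\big((m/8k)^k\big),\qquad(\eps N_{\rm coh})^2=\Omega\big((m/8k)^k\big).
\end{align}
If $L\le\frac14(k+1)\eps^{1/(k+1)}$ and $k\le m$, Theorem~\ref{thm:upper} bounds both quantities by $O((em/k)^k)$.
This proves (a).

For (b), let $\lambda(k)=k\eps^{1/k}$.
This function is increasing, and $\lambda(ck)\ge c\lambda(k)$ for $c\ge1$.
Also $\kappa\ge1$, since $L\ge s\ge\eps$.
We have $\lambda(4\kappa+4)\ge4\lambda(\kappa+1)>4L$, so the upper bound applies with $k=4\kappa+3$.
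If $\kappa\ge7$, then $k=\lfloor\kappa/7\rfloor$ satisfies $L_k\le2\pi\lambda(k)\le\lambda(7k)\le L$.
If $\kappa<7$, then $k=1$ satisfies $L_1=s\le L$.
In both cases Eq.~\eqref{eq:low} applies with $\kappa/14\le k\le\kappa$.
For $m/\kappa$ above an absolute constant, the two bounds are therefore $(m/\kappa)^{\Theta(\kappa)}$.

The circuits used for the lower bound are Clifford and obey both promises.
The upper bound covers Clifford circuits under either promise.
This proves the last assertion.
\end{proof}

\section{Proof of technical lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:hard}}

We have $(U_y-I)^\dagger(U_y-I)=2I-U_y-U_y^\dagger$, which is unchanged when $U_y$ is replaced by its inverse.
Hence, for every unit vector $\ket\phi$ of the system and an ancilla,
\begin{align}
e_y(\phi)=\big\|\big((U_y^{\pm1}-I)\otimes I\big)\ket\phi\big\|^2
\end{align}
is independent of the sign and satisfies $\E_ye_y(\phi)\le\Delta^2$.
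This remains true when the sign is controlled by the ancilla.

For coherent algorithms we use the hybrid argument~\cite{bennett}.
Purify the algorithm, and let $\ket{\phi_t}$ be its state before query $t$ when the black box is the identity.
Replacing the queries one at a time shows that the final vectors for $I$ and $U_y$ differ in norm by at most $\sum_t\sqrt{e_y(\phi_t)}$.
The average of this sum over $y$ is at most $N\Delta$.
The acceptance probabilities differ by at least $1/3$, so each of these norms is at least $1/3$.
Thus $N\ge1/(3\Delta)$.

For incoherent algorithms we use a stopping-time version of the subadditivity of the squared Hellinger distance (compare Ref.~\cite{jayram}).
Include the random choices of the algorithm in its transcript.
Let $\ket{\phi_t}$ purify the input to query $t$; it is determined by the preceding transcript.
Write $\E_0$ for the expectation over transcripts when the black box is the identity.
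By averaging, there is a $y$ with $\E_0\sum_te_y(\phi_t)\le N\Delta^2$, and we fix it.

Modify the algorithm so that it halts and rejects just before any query that would raise the running sum of $e_y(\phi_t)$ above $1/36$.
The modified algorithm rejects $U_y$ with probability at least $2/3$.
By Markov's inequality, it rejects $I$ with probability at most $1/3+36N\Delta^2$.

For two distributions $\pi$ and $\pi'$, call $\sum_o\sqrt{\pi(o)\pi'(o)}$ their affinity, with an integral for continuous outcomes.
Any measurement of two pure states gives distributions whose affinity is at least the modulus of the overlap.
For a query with $e_y(\phi_t)=\delta$, the affinity of the outcome distributions under $I$ and $U_y$ is therefore at least
\begin{align}
\operatorname{Re}\bra{\phi_t}U_y^{\pm1}\otimes I\ket{\phi_t}=1-\delta/2 .
\end{align}
We claim that, after any partial transcript that leaves an allowance $\omega\le1/36$ in the running sum, the two distributions of the remaining transcript have affinity at least $1-\omega/2$.
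This holds once the algorithm has halted.
It follows in general by backward induction, because
\begin{align}
(1-\delta/2)\big(1-(\omega-\delta)/2\big)\ge1-\omega/2\qquad(0\le\delta\le\omega).
\end{align}
The full transcripts thus have affinity at least $1-1/72$.
Their total variation distance is at most $\sqrt{1-(1-1/72)^2}\le1/6$.
We conclude that $2/3-(1/3+36N\Delta^2)\le1/6$, which is $N\ge1/(216\Delta^2)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pulse}}
\label{app:pulse}

We use two known facts.
The Fej\'er--Riesz theorem says that a nonnegative trigonometric polynomial of degree at most $2\ell$ is the squared modulus of a trigonometric polynomial with frequencies in $\{-\ell,\dots,\ell\}$.
Haah's theorem~\cite[Theorem~2]{haah} concerns a matrix Laurent polynomial in $t$ of degree $K$ whose exponents all have the parity of $K$ and whose values on $|t|=1$ lie in $SU(2)$.
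It says that such a polynomial equals
\begin{align}
\label{eq:haah}
A_0\prod_{j=1}^K\big(t\,\Pi_j+t^{-1}(I-\Pi_j)\big)
\end{align}
for some $A_0\in SU(2)$ and rank-one orthogonal projectors $\Pi_j$.

Let
\begin{align}
\Phi(w)=\frac s2\,g\Big(\frac{\sin^{-1}w}{8}\Big).
\end{align}
The Taylor series of $g$ and of $\sin^{-1}$ have nonnegative coefficients, and the series of $g$ converges at $\pi/16<1/4$.
Hence the Taylor coefficients of $\Phi$ are nonnegative and sum to $(s/2)g(\pi/16)\le1$.
Let $\Phi_r$ be the Taylor polynomial of $\Phi$ of degree $r$.
Then $|\Phi_r|\le1$ on $[-1,1]$, and $|\Phi-\Phi_r|\le2^{-r}$ on $[0,1/2]$.

Define
\begin{align}
P(\alpha)=\frac1{1+2^{-r}}\sum_{j=0}^r\frac{\big(i\Phi_r(\sin\alpha)\big)^j}{j!}.
\end{align}
For real $\alpha$, the sum is within $1/(r+1)!\le2^{-r}$ of $e^{i\Phi_r(\sin\alpha)}$.
Thus $P$ is a trigonometric polynomial of degree at most $r^2$ with $|P|\le1$.
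For $\alpha=8u\in[0,1/2]$ we have $\sin\alpha\le1/2$ and $\Phi(\sin\alpha)=sg(u)/2$.
The normalization and the two truncations each contribute an error of at most $2^{-r}$, so
\begin{align}
\label{eq:Perr}
\big|P(8u)-e^{isg(u)/2}\big|\le3\cdot2^{-r}.
\end{align}

By the Fej\'er--Riesz theorem, $1-|P|^2=|P_\perp|^2$ for a trigonometric polynomial $P_\perp$ of degree at most $r^2$.
Set
\begin{align}
F_0(\alpha)=\begin{pmatrix}P(\alpha)&-\overline{P_\perp(\alpha)}\\P_\perp(\alpha)&\overline{P(\alpha)}\end{pmatrix}\in SU(2).
\end{align}
This is a Laurent polynomial in $t=e^{i\alpha/2}$ with even exponents and degree $K\le2r^2$, so it has the form of Eq.~\eqref{eq:haah}.
Each factor in the product is $A_jR(\alpha)A_j^\dagger$ for some $A_j\in SU(2)$, and $A_0=F_0(0)$.
Therefore $F=F_0(0)^\dagger F_0$ has the form required by the lemma.

The operator-norm distance between two matrices in $SU(2)$ equals the distance between their first columns.
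By Eq.~\eqref{eq:Perr},
\begin{align}
\|F_0(8u)-R(-sg(u))\|^2=2-2\operatorname{Re}\big(P(8u)e^{-isg(u)/2}\big)\le6\cdot2^{-r}.
\end{align}
At $u=0$ this also bounds $\|F_0(0)-I\|^2$.
Hence $\|F(8u)-R(-sg(u))\|\le2\sqrt6\cdot2^{-r/2}\le5\cdot2^{-r/2}$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:design}}
\label{app:design}

For a state $\sigma$, define the Gram matrix $\mathsf G(\sigma)_{S,T}=\tr(\sigma Q_S^\dagger Q_T)$.
It is positive semidefinite, has unit diagonal, and is linear in $\sigma$.
For the coefficient vector $a$ of $Y$, it satisfies $a^\dagger\mathsf G(\sigma)a=\|Y\|_\sigma^2$.

Let $\mathsf M=\operatorname{diag}(\mu_S)$.
Choose $\rho$ to maximize $\log\det(\mathsf G(\rho)+\mathsf M)$ over the compact set of states, and put $\mathsf H=\mathsf G(\rho)+\mathsf M$.
The derivative along the segment from $\rho$ to any state $\sigma$ is nonpositive.
Therefore
\begin{align}
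\tr\big(\mathsf H^{-1}\mathsf G(\sigma)\big)\le\tr\big(\mathsf H^{-1}\mathsf G(\rho)\big)
=\sum_S\big(1-\mu_S(\mathsf H^{-1})_{S,S}\big)\le\sum_S\frac1{1+\mu_S}.
\end{align}
The last step uses $(\mathsf H^{-1})_{S,S}\ge1/\mathsf H_{S,S}=1/(1+\mu_S)$.
The norm of the positive semidefinite matrix $\mathsf H^{-1/2}\mathsf G(\sigma)\mathsf H^{-1/2}$ is at most its trace, so
\begin{align}
\mathsf G(\sigma)\preceq\Big(\sum_S\frac1{1+\mu_S}\Big)\mathsf H .
\end{align}
Evaluating both sides on $a$ and maximizing over $\sigma$ proves the lemma, since $\max_\sigma\|Y\|_\sigma^2=\|Y\|^2$.
\hfill$\square$

\end{document}
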